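# Smoothed Completeness of Walk-Aggregating Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-aggregating graph neural networks (GNNs) represent a graph through its walk statistics, the numbers of walks carrying each sequence of vertex attributes. Non-isomorphic graphs can share these statistics, but such collisions are believed to be rare in practice. We prove this in the sense of smoothed analysis. Take *any* graph on $n$ vertices with two attribute values, each held by a constant fraction of the vertices, and flip every vertex pair with probability $p$, where $C\log n/n\le p\le 1/2$. With high probability, the statistics of walks of length $O(\log n/p)$ determine the resulting graph among all graphs. The noise level is optimal up to the constant $C$, and the length has optimal order for constant $p$. The result also holds when the attributes are the vertex degrees. With degrees or eight frequent attribute values, one channel of an attention-weighted walk embedding identifies the graph. For prediction, we show that linear classifiers on walk statistics approach the Bayes error, and that letting the attention weights vary across iterations can reduce the required depth exponentially. The main ingredient is arithmetic: the perturbed adjacency matrix and one coordinate projection generate the full ring of integer matrices.

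## 1 Introduction

Walk aggregation is a simple alternative to nonlinear message passing. The N-gram graph (Liu et al., 2019) embeds a walk as the element-wise product of its vertex embeddings and sums over walks. AWARE (Demirel et al., 2022) adds attention weights to this sum. Demirel et al. ask what such a representation encodes and when the weights help prediction. They express the embedding as a linear image of the walk statistics, and they compare the learned predictor with the best linear classifier on those statistics.

Two gaps separate these results from guarantees about the graph itself. First, different graphs can have equal walk statistics. Demirel et al. give an example and assert, without proof, that such cases are very unlikely in applications. Second, an element-wise product forgets order. Walk types that are permutations of each other index identical columns of their measurement matrix. The restricted isometry property stated in their Theorem 2 therefore fails for ordered walk types as soon as the length and the sparsity are at least two.

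Results on uniformly random graphs would say little here, since molecules and social networks are highly structured. We use smoothed analysis (Spielman & Teng, 2004): an adversary chooses the graph, and a few vertex pairs are then flipped at random. Our results are as follows.

- **Walk statistics.** With just two attribute values, $O(n\log n)$ random flips make any graph identifiable from its walk statistics (Theorem 1).
- **Weighted embeddings.** At the same noise level, a width-one embedding with a single table of attention weights identifies the graph, given eight frequent attribute values or degree attributes (Theorems 3 and 4). With degree attributes and $pn\ge\log^6 n$, walks of length $O(\log n/\log(pn))$ suffice.
- **Learning and limitations.** The linear benchmark of Demirel et al. is nearly Bayes optimal when walks are long enough (Theorem 5). The noise level cannot be lowered by more than a constant factor. With two attribute values and constant $p$, iteration-dependent weights identify the graph at logarithmic depth, whereas static weights require at least polynomial depth (Theorem 6).

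## 2 Related Work

**Walk-based representations.** Labeled walk counts underlie the random walk kernel (Gärtner et al., 2003; Kriege, 2022). They are determined by color refinement and are strictly weaker in the worst case. Černý (2025) shows that degree-labeled walk counts are equivalent to homomorphism counts from caterpillars. A recent preprint (arXiv:2612.09407) reconstructs graphs from short color words when the vertices are colored at random from a large palette.

**Uniformly random graphs.** Xiang (2026) proves that $G(n,1/2)$ is determined by its generalized spectrum with high probability. Together with controllability (O'Rourke & Touri, 2016), this identifies $G(n,1/2)$ from unlabeled walk counts. The proof uses the invariance of $G(n,1/2)$ under Seidel switching. Lu (2026) studies the lattices generated by the adjacency and degree matrices, and identifies $G(n,1/2)$ from caterpillars of diameter at most seven. We allow an arbitrary base graph and only $O(n\log n)$ flips. We use attributes or degrees, so our results do not imply Xiang's theorem, and we do not improve Lu's length for $G(n,1/2)$.

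**Perturbed graphs.** Extending Babai et al. (1980) and Gaudio et al. (2022), Anastos et al. (2024) prove that color refinement identifies any perturbed graph with high probability when $p\ge(1+\epsilon)\log n/n$. We reach the same order of $p$, with a worse constant, using only graph-level counts produced by linear propagation.

**Techniques.** Passing from equal word counts to similar matrices goes back to Schützenberger (1961). Forcing the similarity to be integral, one prime at a time, is the approach of Wang & Xu (2006); see also Xiang (2026) and Lu (2026). We borrow zero-pattern counting from Rónyai et al. (2001) and Nelson (2018), the tracking of primes that divide a minor from Nguyen & Wood (2022), and degree residues as colors from Gaudio et al. (2022).

## 3 Preliminaries

**Graph data.** A graph $G$ is simple, has vertex set $[n]$ and adjacency matrix $A$, and gives each vertex $i$ an attribute $h_i$ in a countable set $\Sigma$. Let $P_\gamma$ be the coordinate projection onto the vertices with attribute $\gamma$. Isomorphisms must preserve attributes. A representation *identifies* $G$ if every graph with the same representation is isomorphic to $G$.

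**Walk statistics.** The length of a walk is its number of vertices. For a word $v=v_1\cdots v_t$, define the *walk vector* and the *walk count*
$$x_v=P_{v_1}AP_{v_2}\cdots AP_{v_t}\mathbf 1,\qquad c_v=\mathbf 1^\top x_v .$$
The walk statistics $c_{[T]}$ list $c_v$ for all words of length at most $T$. Writing $\bar v$ for the reversed word, we have
$$x_v^\top Ax_{v'}=c_{\bar vv'},\qquad x_v^\top x_{v'}=\mathbb I[v_1=v_1']\;c_{\bar v\,v'_2v'_3\cdots}. \tag{1}$$

A *grouping* is a map $\Sigma\to[q]$. It splits the vertices into groups $V_1,\dots,V_q$, with projections $P_1,\dots,P_q$ and adjacency blocks $A_{ab}$. Walk vectors and counts for words in the group labels are defined in the same way, and are sums of the original ones.

**Weighted embedding.** With width one and linear activation, the AWARE recursion is
$$F_{(1)}(i)=w(h_i),\qquad F_{(t)}(i)=w(h_i)\sum_{j\sim i}S_t(h_j,h_i)\,F_{(t-1)}(j).$$
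Its output is $f_{[T]}=(f_{(1)},\dots,f_{(T)})$, where
$$f_{(t)}=\sum_iF_{(t)}(i)=\sum_{v\in\Sigma^t}c_v\prod_{i=1}^tw(v_i)\prod_{i=2}^tS_i(v_{i-1},v_i). \tag{2}$$
A wider model uses several functions $w$. The weights are *static* if all tables $S_t$ coincide, which is the case analyzed by Demirel et al. They are *iteration-dependent* if each $S_t$ is a separate table. As in their analysis, there is no softmax normalization.

The parameters are *generic* if they are algebraically independent over $\mathbb Q$. Independent continuous random parameters are generic almost surely. Generic iteration-dependent weights reveal $c_{[T]}$. Generic static weights reveal only the number of walks with each given multiset of letters and multiset of consecutive pairs.

**Perturbation.** Fix $\alpha\in(0,1/2]$. Throughout, $C$ is a sufficiently large constant, $n$ is sufficiently large, and constants depend only on $\alpha$.

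**Assumption 1.** $G$ is obtained from an arbitrary graph $G_0$ by flipping each vertex pair independently with probability $p$, where $C\log n/n\le p\le1/2$.

**Assumption 2.** The attributes are fixed before the perturbation, and there is a grouping in which every group has at least $\alpha n$ vertices.

Flipping a bit with probability $p$ is the same as *resampling* it with probability $2p$, that is, replacing it by a fair bit.

## 4 Theoretical Analysis

We treat the walk statistics in Section 4.1 and the static embedding in Section 4.2. Section 4.3 replaces Assumption 2 by degree attributes, and Section 4.4 turns to prediction. The random matrix estimates are proved in the appendix.

### 4.1 What the Walk Statistics Encode

**Theorem 1.** *Under Assumptions 1 and 2 with two groups, there is $T=O(\log n/p)$ such that $c_{[T]}$ identifies $G$ with probability at least $1-n^{-9}$. So does $f_{[T]}$ with generic iteration-dependent weights.*

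The core of the proof is the following theorem, established in Appendix B.

**Theorem 2.** *Under the same assumptions, the following hold with probability at least $1-n^{-9}$.*

1. *The matrices $A,P_1,P_2$ generate the ring $M_n(\mathbb Z)$ of all integer $n\times n$ matrices.*
2. *The walk vectors of length at most $L=O(\log n/p)$ span $\mathbb Q^n$.*

**Definition 1 (Similarity).** Given a grouping, an $n$-vertex graph $G'$ is *similar* to $G$ if there is a real orthogonal matrix $Q$ such that $QA=A'Q$, $QP_a=P'_aQ$ for every group $a$, and $QP_\gamma\mathbf 1=P'_\gamma\mathbf 1$ for every attribute $\gamma$.

**Lemma 1.** *If $A$ and the group projections generate $M_n(\mathbb Z)$, then every graph similar to $G$ is isomorphic to $G$.*

*Proof.* Summing over $\gamma$ gives $Q\mathbf 1=\mathbf 1$. For each vertex $i$, there is a noncommutative integer polynomial $\phi$ with $\phi(A,P_1,\dots,P_q)=e_ie_i^\top$. Then
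$$Qe_i=Q\,\phi(A,P_1,\dots,P_q)\mathbf 1=\phi(A',P_1',\dots,P_q')\mathbf 1\in\mathbb Z^n .$$
An integral orthogonal matrix that fixes $\mathbf 1$ is a permutation matrix. By Definition 1, it preserves edges and attributes. ∎

*Proof of Theorem 1.* Suppose that the conclusions of Theorem 2 hold and that $c_{[2L]}(G')=c_{[2L]}(G)$. The words of length one show that $G'$ has $n$ vertices. By (1), the walk vectors of length at most $L$ have the same Gram matrix in both graphs. Hence an orthogonal $Q$ maps each $x_v$ to $x'_v$.

These vectors span, so (1) also gives $Q^\top A'Q=A$. Since $P_\gamma x_v=\mathbb I[v_1=\gamma]x_v$, we have $QP_\gamma=P'_\gamma Q$. Thus $G'$ is similar to $G$, and Lemma 1 applies. ∎

### 4.2 The Effect of Weighting on Representation

Static weights do not reveal the count of every word. They do reveal the counts of enough words to recover the graph.

**Theorem 3.** *Under Assumption 1, the embedding $f_{[T]}$ with generic static weights identifies $G$ with probability at least $1-n^{-8}$ in each of the following cases.*

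(a) *Assumption 2 holds with eight groups, and $T=2n$.*

(b) *The attributes are fixed and form $q\ge\log^2n$ groups with sizes between $n/(2q)$ and $3n/(2q)$, $p\ge Cq\log n/n$, and $T=\lceil C\log n/\log q\rceil$.*

Call a word in the group labels a *run word* if the occurrences of each letter are consecutive. For a set $\Lambda$ of groups and a group $a\notin\Lambda$, let $\mathcal R(a,\Lambda)$ be the set of run words over $\Lambda\cup\{a\}$ that start with $a$ and have length at most $L$. We say that $\Lambda$ *reaches* $a$ if their walk vectors span $\mathbb Q^{V_a}$.

**Lemma 2.** *Let $\Lambda_1,\dots,\Lambda_4$ be disjoint sets of groups, each reaching every group outside it. Then any $G'$ with the same generic static embedding $f_{[2L]}$ is similar to $G$.*

*Proof.* The consecutive pairs of a run word form a directed path with loops, so no other word has the same letters and pairs. A monomial in (2) also determines the first attribute of its walks: remove the second entries of the pairs from the multiset of letters. Hence $c_v$ and $\mathbf 1^\top P_\gamma x_v$ agree in $G$ and $G'$ for all run words $v$ of length at most $2L$. In particular, the group sizes agree.

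Fix $a$. At least three indices $i$ have $a\notin\Lambda_i$. For these, let $X_i$ and $X_i'$ have as columns the walk vectors of $\mathcal R(a,\Lambda_i)$ in the two graphs, restricted to group $a$. For $i\ne j$, identity (1) expresses the entries of $X_i^\top X_j$ as counts of run words. Therefore
$$X_i^\top X_j=X_i'^\top X_j'.$$
This matrix has rank $|V_a|$, so its row space equals that of $X_j$ and that of $X'_j$. Thus $X_j'=Q_jX_j$ with $Q_j$ invertible, and $Q_i^\top Q_j$ is the identity for $i\neq j$. With three or more indices, this forces all $Q_j$ to equal one orthogonal matrix $Q^{(a)}$. The equality of the numbers $\mathbf 1^\top P_\gamma x_v$ then gives $Q^{(a)}P_\gamma\mathbf 1=P'_\gamma\mathbf 1$ for $\gamma$ in group $a$.

For any groups $a,b$, possibly equal, there are two sets $\Lambda_i,\Lambda_j$ containing neither. If $v\in\mathcal R(a,\Lambda_i)$ and $v'\in\mathcal R(b,\Lambda_j)$, then $\bar vv'$ is a run word. By (1) and spanning, $Q^{(a)\top}A'_{ab}Q^{(b)}=A_{ab}$. So $Q=\bigoplus_aQ^{(a)}$ satisfies Definition 1. ∎

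**Lemma 3.** *In case (a), any two groups reach any third one with $L=n$. In case (b), any $\lfloor q/4\rfloor$ groups reach any other one with $L=O(\log n/\log q)$. Each such statement fails with probability $O(n^{-10})$.*

*Proof.* Case (a) is proved in Appendix B.2.

For case (b), it suffices to span modulo 2, and we use a Gilbert–Varshamov argument. Put
$$m=\frac n{2q},\qquad d=\Big\lfloor \frac q{4\log n}\Big\rfloor\ge\frac{\sqrt q}5,\qquad L=2+\Big\lceil\frac{\log n}{\log d}\Big\rceil .$$
Since $L\le\log n$, we can form $L-1$ disjoint layers of $d$ groups from the given set.

For each group $b$ in layer $i$, we construct a subspace $W_b\subseteq\mathbb F_2^{V_b}$ of dimension $\min(d^{i-1},\lfloor m/10\rfloor)$ whose nonzero vectors have Hamming weight at least $m/4$. It will lie in the span of the walk vectors of words that take one letter from each of the layers $i,i-1,\dots,1$. In the first layer, take the span of $P_b\mathbf 1$.

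Let $W$ be the direct sum of the subspaces of layer $i$, and let $b$ be in layer $i+1$. The edges between these layers are independent of $W$. For $0\neq x\in W$, the coordinates of $P_bAx$ on $V_b$ are independent bits with bias at most $(1-2p)^{m/4}\le n^{-20}$. Each value of $P_bAx$ thus has at most twice its uniform probability. By Hoeffding's inequality, its weight is below $m/4$ with probability at most $2e^{-m/8}$.

Choose a subspace of $W$ of the dimension required for layer $i+1$. It has at most $2^{m/10}$ vectors, so its image is a valid $W_b$ except with probability $2e^{-m/20}$.

For the last layer, $\dim W\ge4m$, while the target group has $|V_a|\le3m$. For nonzero $y\in\mathbb F_2^{V_a}$ of weight $|y|$,
$$\Pr[y^\top AW=0]=\frac1{|W|}\sum_{x\in W}\mathbb E(-1)^{y^\top Ax}\le2^{-4m}+n^{-20|y|}.$$
Summing over $y$, the total failure probability is at most $2qe^{-m/20}+2^{-m}+2n^{-19}$. This is below $n^{-10}$ because $m\ge C\log n$. ∎

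*Proof of Theorem 3.* Take four disjoint sets of $\lfloor q/4\rfloor$ groups, with $q=8$ in case (a). Lemma 3 and a union bound give the hypothesis of Lemma 2. Next, merge the groups into two parts of linear size. Theorem 2 shows that $A$ and the group projections generate $M_n(\mathbb Z)$. Lemma 1 completes the proof. ∎

### 4.3 Analysis for Degree Attributes

For social networks, Demirel et al. use the degree as the attribute. This choice needs no assumption on the input, but the attributes now depend on the perturbation.

**Theorem 4.** *Under Assumption 1, let the attributes be the degrees in $G$. With probability at least $1-n^{-5}$, the matrices $A$ and $P_\gamma$ generate $M_n(\mathbb Z)$, and $G$ is identified by each of the following:*

(a) *$c_{[T]}$, for some $T=O(\log n/p)$;*

(b) *the generic static embedding $f_{[2n]}$;*

(c) *the generic static embedding $f_{[T]}$ for some $T=O(\log n/\log(pn))$, provided that $pn\ge\log^6n$.*

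The idea is that the edges meeting one third of the degree classes randomize all degree residues. The remaining edges stay available for the earlier arguments.

**Lemma 4.** *Let $q\geq3$ be odd with $pn\ge Cq^2\log n$, and let $\Gamma\subseteq\mathbb Z_q$ have size at most $2q/3$. Let $\mathcal E(\pi)$ be an event that depends only on a map $\pi:[n]\to\mathbb Z_q$ and the subgraph of $G$ induced on $\pi^{-1}(\Gamma)$. If $\pi$ is uniform and independent of $G$, then*
$$\Pr[\mathcal E(\deg\bmod q)]\le2\Pr[\mathcal E(\pi)]+2e^{-n/72}.$$

*Proof.* Fix $\pi$ and a set $R$ of at least $n/4$ vertices, and condition on all pairs outside $R$. We claim that $\Pr[\deg\equiv\pi]\le2q^{-n}$.

Let $\omega=e^{2\pi \mathrm i/q}$. For $z\not\equiv0$ and a pair $ij$ meeting $R$, we have $|\mathbb E\,\omega^{zA_{ij}}|\le e^{-4p/q^2}$. Fourier inversion bounds the probability by
$$q^{-n}\sum_{t\in\mathbb Z_q^n}e^{-4pN(t)/q^2},$$
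where $N(t)$ counts the pairs $ij$ meeting $R$ with $t_i+t_j\ne0$.

Suppose $t$ has $s$ nonzero entries. If it vanishes on at least half of $R$, then $N(t)\ge sn/8$. Otherwise, at least $n/16$ vertices of $R$ have values in $\{1,\dots,(q-1)/2\}$, or at least $n/16$ have values in the negative of this set. All pairs among them are counted. In both cases $N(t)\ge sn/600$. The sum over $t$ is thus at most $\sum_{s\ge0}(qn)^se^{-psn/(150q^2)}\le2$, which proves the claim.

Now sum over $\pi$. When $R=[n]\setminus\pi^{-1}(\Gamma)$ has at least $n/4$ vertices, use the claim with this $R$. The other maps form a fraction at most $e^{-n/72}$, and for them use $R=[n]$. ∎

*Proof of Theorem 4.* Group the degrees modulo $q$. Take $q=3$ for (a) and $q=9$ for (b). For (c), take the largest odd multiple of 3 with $Cq^2\log n\le pn$, so that $q\ge\log^2n$ and $q\ge(pn)^{1/3}$. Under a uniform $\pi$, all groups have sizes between $3n/(4q)$ and $3n/(2q)$, except with probability $e^{-\Omega(\sqrt n)}$.

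Split the residues into three equal parts. For each two parts, apply Theorem 2 to the subgraph they induce, and transfer the conclusion by Lemma 4. The ring generated by $A$ and the group projections then contains all integer matrices supported on any two parts, so it is $M_n(\mathbb Z)$. The walk vectors of length $O(\log n/p)$ span $\mathbb Q^n$ for the same reason. Part (a) now follows as in Theorem 1.

Whether $\Lambda$ reaches $a$ depends only on the subgraph induced on the groups in $\Lambda\cup\{a\}$. Hence Lemma 4 also transfers Lemma 3. Lemmas 2 and 1 give (b) and (c). ∎

### 4.4 The Effect of Weighting on Learning

Call a graph *full* if $A$ and the $P_\gamma$ generate $M_n(\mathbb Z)$. The walk statistics of full graphs are linearly independent, which is what a linear predictor needs.

**Theorem 5.** *If $G_1,\dots,G_M$ are pairwise non-isomorphic full graphs on $n$ vertices, then the vectors $c_{[Mn]}(G_i)$ are linearly independent.*

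*Consequently, let $\Sigma$ be finite, let $G$ come from any mixture of the models of Theorems 1 and 4, and let a label $y\in\{\pm1\}$ have any joint law with $G$. For large enough $T$, some linear classifier on $c_{[T]}$ has error within $n^{-5}$ of the best isomorphism-invariant classifier.*

*Proof.* Each $G_i$ makes $\mathbb Q^n$ a simple module over the free algebra on the symbols $A,P_\gamma$. We first show that these modules are pairwise non-isomorphic.

Let $Q$ be an isomorphism between two of them, scaled to have coprime integer entries. The lattice $Q\mathbb Z^n$ is stable under $M_n(\mathbb Z)$, so it equals $\mathbb Z^n$. The generators are symmetric, so $Q^\top Q$ commutes with them and is scalar. Hence $Q$ is a signed permutation matrix. Taking entrywise absolute values gives a graph isomorphism, a contradiction.

Every submodule of the direct sum is therefore a sum of summands, so $(\mathbf 1,\dots,\mathbf 1)$ generates all of $\mathbb Q^{Mn}$. The span of the stacked walk vectors of length at most $t$ grows strictly until it stabilizes. It is thus the whole space at $t=Mn$. If $\sum_ia_ic_{[Mn]}(G_i)=0$, then $(a_1\mathbf 1,\dots,a_M\mathbf 1)$ is orthogonal to this span, so every $a_i$ is zero.

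For the consequence, interpolate the best classifier on the finitely many full graphs. They carry probability at least $1-n^{-5}$. ∎

The next theorem gives the limitations.

**Theorem 6.**

(a) *Let $p\le\log n/(4n)$ and $24\mid n$. There is a base graph, with two or eight equally frequent attributes or with degree attributes, such that with probability $1-o(1)$ no $c_{[T]}$ identifies $G$.*

(b) *Let Assumption 1 hold, and suppose that with probability $1-o(1)$ the attributes lie in a fixed set of $K\ge2$ values. Consider either $c_{[T]}$ with $T\le(1-\epsilon)\log n/\log K$ for fixed $\epsilon>0$, or, for constant $K$, the collection of all static embeddings of any width with $T\le n^{1/(K^2+K+2)}$. This representation identifies $G$ with probability $o(1)$. Moreover, there is an isomorphism-invariant label on which every predictor using it has error at least $1/2-o(1)$.*

*Proof.* (a) Let $G_0$ be a disjoint union of monochromatic triangles. The expected number of triangles of a given attribute that meet no flipped pair is $\Omega(n(1-p)^{3n})$, which tends to infinity. For two triangles, the joint probability exceeds the product by the factor $(1-p)^{-9}=1+o(1)$. By Chebyshev's inequality, two such triangles survive with probability $1-o(1)$. Replacing them by a hexagon preserves every walk count and changes the isomorphism class.

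(b) Each isomorphism class $H$ has probability $\mu(H)\le n!\,(1-p)^{\binom n2}\le e^{-n}$. Discard the graphs that have other attribute values. The representation is then a function of at most $2K^T$ integers in the first case, and $(T+1)^{K^2+K}$ in the second, each lying in $[0,n^T]$. These integers split the classes into at most $e^{n/2}$ cells. An identified class is alone in its cell, so the identified classes have total probability at most $e^{-n/2}$.

Now give the classes independent random signs $y(H)$. The best correlation that a predictor can achieve has expectation
$$\mathbb E\sum_{\text{cells}}\Big|\sum_{H\in\text{cell}}\mu(H)y(H)\Big|\le\sum_{\text{cells}}\sqrt{e^{-n}\mu(\text{cell})}\le e^{-n/4}.$$
Some choice of signs meets this bound. ∎

**Remark.** Part (b) shows that the length has optimal order in Theorem 1 for constant $p$ and $K$, and in Theorem 3(b) when $K=q$. The same holds for Theorem 4(c), since an empty base graph gives $K\le2pn+1$.

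Part (b) also separates the two weighting schemes. Take any base graph, two frequent attribute values and constant $p$. Some label is then predicted at chance level by static weights of any width up to depth $n^{1/8}$. By Theorem 1, one channel with iteration-dependent weights, depth $O(\log n)$ and a suitable readout predicts it with error at most $n^{-9}$.

## 5 Conclusion

Collisions of walk statistics are fragile: $O(n\log n)$ random flips remove them from any graph that has two frequent attribute values or is labeled by its degrees. Attention weights retain enough order information to pass this property to a single embedding channel.

These results concern what the representation encodes in exact arithmetic. They give no efficient decoder and no bound on sample complexity, and the length needed for the second part of Theorem 5 may be exponential. Three questions remain open: the sharp constant in the noise level, whether logarithmic length suffices with two attribute values at the lowest noise level, and whether the unweighted N-gram graph embedding also identifies perturbed graphs.

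# Appendix

## A Toolbox for Union Bounds over All Fields

Theorem 2 requires a statement modulo every prime at once. The tools below replace this infinite union bound by a finite one. The symbol $\mathbb F$ denotes an algebraically closed field, and the *norm* of an integer polynomial is the sum of the absolute values of its coefficients.

The first lemma is a variant of the bounds of Rónyai et al. (2001) and Nelson (2018).

**Lemma 5.** *Consider $s$ systems of integer polynomials in $D$ variables, all of degree at most $d$ and norm at most $2^d$. The pattern of $\theta\in\mathbb F^D$ is the set of systems that vanish at $\theta$. Over all fields together, there are at most $(sd+1)^{D+1}$ patterns.*

*Proof.* List the patterns $Z_1,Z_2,\dots$ by nondecreasing size, with witnesses $\theta_1,\theta_2,\dots$. From each system outside $Z_i$, pick a polynomial that is nonzero at $\theta_i$, and let $g_i$ be their product. Then $g_i(\theta_i)\ne0$. For $j<i$ we have $Z_i\not\subseteq Z_j$, so $g_j(\theta_i)=0$. The integer spans of $g_1,\dots,g_i$ therefore increase strictly.

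These lattices lie in $\mathbb Z^R$ with $R\le(sd+1)^D$, and each generator has length at most $2^{sd}$. At most $R$ steps raise the rank, and each multiplies the covolume by at most $2^{sd}$. Every other step at least halves the covolume, which never drops below 1. So there are at most $R+Rsd$ steps. ∎

A matrix of integer polynomials is *tame* if its entries have degree at most $n^2$ and norm at most $2^{n^2}$. A matrix over a field with $N$ columns is *$(r,\beta)$-robust* if the span of any fewer than $r$ columns omits at least $\beta N$ columns.

**Lemma 6.** *For every $\beta\in(0,1]$ there is $\eta>0$ with the following property. Let $\xi\in\{0,1\}^N$, with $N\le n^2$, be a fixed vector whose bits are flipped independently with probability $p$. Let $M(\theta)$ and $y(\theta)$ be a tame matrix and a tame vector in $D\ge1$ variables. For every integer $1\le r\le\eta pN$,*
$$\Pr\big[\exists\,\mathbb F,\ \theta\in\mathbb F^D:\ M(\theta)\text{ is }(r,\beta)\text{-robust and }M(\theta)\xi=y(\theta)\big]\le n^{41D}2^{-r}.$$

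*Proof.* We apply Lemma 5 three times, each time to at most $n^4$ systems of minors with $d=n^5$. Each application gives at most $n^{20D}$ patterns. Let $\Omega$ be the set of resampled coordinates.

*Step 1: every robust $M(\theta)$ has rank at least $r$ on $\Omega$.* If this fails, some independent set of columns $I\subseteq\Omega$ with $|I|<r$ spans all the columns in $\Omega$. For fixed $I$, the set of columns in its span is a pattern of minors of order $|I|+1$. Each such set omits at least $\beta N$ columns, and $\Omega$ must avoid them. The failure probability is therefore at most
$$n^{20D}e^{-2p\beta N}\sum_{j<r}\frac{(2pN)^j}{j!}\le n^{20D}e^{-2p\beta N}\Big(\frac{2e}\eta\Big)^{\eta pN}\le n^{20D}2^{-r}$$
when $\eta$ is small enough.

*Step 2: few values of $\xi$ solve any of the systems.* Fix an $\Omega$ for which Step 1 holds. For robust $M(\theta)$, let $I$ consist of the first $r$ independent columns chosen greedily from $\Omega$. This set is determined by the ranks of the initial segments of $\Omega$, so it has at most $n^{20D}$ possible values.

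Fix $I$ and the bits outside it, and move their contribution to the right-hand side, which becomes $y'(\theta)$. In a solution, $\xi_i=0$ exactly when $y'(\theta)$ lies in the span of the columns $I\setminus\{i\}$. This is the vanishing of a system of minors. Hence at most $n^{20D}$ of the $2^r$ equally likely values of $\xi_I$ can be solutions. Step 2 contributes at most $n^{40D}2^{-r}$. ∎

**Lemma 7.** *For $i=1,2$, let $M_i$ have $m_i$ columns and be $(r_i,\beta)$-robust, where $1\le r_i\le\beta m_i$ is an integer. Then $M_1\otimes M_2$ is $(r_1r_2/2,\beta^2/8)$-robust.*

*Proof.* Greedily choose $\lfloor\beta m_i/r_i\rfloor$ disjoint independent sets of $r_i$ columns of $M_i$. This is possible because, at each step, at least $\beta m_i$ columns extend the current set and fewer have been used. These sets cover at least $\beta m_i/2$ columns.

Their pairwise products are disjoint independent sets of size $r_1r_2$ in $M_1\otimes M_2$. A subspace of dimension below $r_1r_2/2$ omits at least half of each. ∎

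We also use a consequence of Cramer's rule. For an $s\times s$ polynomial matrix $M(\theta)$ and each $e$, there is a list of at most $s^{2e}$ matrices $\Phi(\theta)$, whose entries are zero or signed minors of $M$, with the following property. Whenever $M(\theta)$ has nullity $e$, the columns of some $\Phi(\theta)$ form a basis of its kernel. The list has one member for each submatrix of order $s-e$.

## B Proof of Theorem 2

We first show that the small invariant subspaces of each diagonal block are spread out and can be described by few parameters. The off-diagonal block then has enough randomness to rule out every common invariant subspace. Set
$$\delta=1/200,\qquad g=100\log n,\qquad \ell=2\lceil\log_2n\rceil,\qquad k=\ell^5 .$$

### B.1 The Diagonal Blocks

**Definition 2 (Good Block).** A symmetric $m\times m$ zero-one matrix $B$ is *good* if the following hold over every $\mathbb F$.

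- **(G1)** If $0<|\operatorname{supp}x|\le\delta m$, then $|\operatorname{supp}(Bx)\setminus\operatorname{supp}x|>|\operatorname{supp}x|$.
- **(G2)** Every eigenspace has dimension at most $g$.

By (G1), every eigenvector has more than $\delta m$ nonzero entries.

**Lemma 8.** *The principal submatrix $B$ of $A$ on a fixed set of $m\ge\alpha n$ vertices is good with probability at least $1-n^{-10}$.*

*Proof.* **(G1).** Suppose $x$ violates (G1) and has support $Z$ of size $s$. Then $B_{R,Z}x_Z=0$ for some set $R$ of $m-2s$ rows disjoint from $Z$. Choose $R_0\subseteq R$ of size $2s$ that contains row bases of $B_{R,Z}$ over both $\mathbb F$ and $\mathbb Q$. There are at most $(em/s)^{4s}$ triples $(Z,R,R_0)$. Fix one, and condition on $B_{R_0,Z}$.

Suppose the two ranks agree. Then the kernel over $\mathbb F$ is spanned by reductions of integer kernel vectors, so the rational kernel also contains a vector with support $Z$. In this case we may work in characteristic zero. Otherwise, the characteristic divides a fixed nonzero minor of $B_{R_0,Z}$ of largest order. This minor has absolute value at most $s!$, and so has at most $s^2$ prime factors.

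At most $s^2+1$ characteristics remain. For each, fix a kernel vector of $B_{R_0,Z}$ with support $Z$, if there is one. The other $m-4s\ge m/2$ rows must all annihilate it. A row with a resampled entry does so with probability at most $1/2$. Each row therefore does so with probability at most
$$\tfrac12\big(1+(1-2p)^s\big)\le e^{-0.4\min(ps,1)}.$$
Hence (G1) fails with probability at most
$$\sum_{1\le s\le\delta m}(s^2+1)(em/s)^{4s}e^{-0.2m\min(ps,1)}\le n^{-11}.$$
For $ps<1$ we used $pm\ge100\log n$, and for $ps\ge1$ we used $4\delta\log(e/\delta)<0.13$.

**(G2).** Suppose (G1) holds and $\ker(B-\lambda)$ has dimension $d>g$. Put $h=\lfloor d/2\rfloor$ and $e=d-h$. Choose a set $J$ of $h$ coordinates onto which this kernel projects surjectively, and let $B'=B_{J^c,J^c}$.

By symmetry, the rows of $B-\lambda$ in $J$ are combinations of the other rows. So $\ker(B'-\lambda)$ consists exactly of the vectors of $\ker(B-\lambda)$ that vanish on $J$. It has dimension $e$, its nonzero vectors have support larger than $\delta m$, and it is annihilated by $B_{J,J^c}$.

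Fix $d$ and $J$, and condition on $B'$. A basis of $\ker(B'-\lambda)$ is given by one of at most $n^{2e}$ tame matrices $\Phi(\lambda)$. The $N=h(m-h)$ independent entries of $B_{J,J^c}$ solve a linear system whose matrix is the direct sum of $h$ copies of $\Phi(\lambda)^\top$.

This matrix is $(r,\delta/2)$-robust for every $r\le he/2$. Indeed, fewer than $r$ columns span a proper subspace in at least half of the copies. In each such copy, they omit every column in the support of some nonzero kernel vector.

Take $r=\lceil6d\log n\rceil$. Then $r\le he/2$ because $d>g$, and $r\le\eta pN$ because $C$ is large. By Lemma 6, the probability for this $d$ is at most $n^{h+2e+41}2^{-r}\le n^{41-2d}$. Summing over $d>g$ completes the proof. ∎

**Lemma 9.** *Let $B$ be good.*

1. *For any $j\times j$ matrix $\Delta$, the solutions $Y$ of $BY=Y\Delta$ form a space of dimension at most $gj$.*
2. *For $1\le j\le k$, there is a list of $n^{O(gj)}$ tame matrices in $O(gj)$ variables such that every $j$-dimensional invariant subspace, over any $\mathbb F$, is the column space of a specialization of one of them.*
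3. *If the column space of $Y$ is invariant and has dimension at least $k$, then $Y^\top$ is $(\ell^4,\delta)$-robust.*

*Proof.* (1) Put $\Delta$ in Jordan form and solve for the columns of $Y$ in order. By (G2), each column adds at most $g$ degrees of freedom.

(2) A Jordan basis $Y$ of the subspace satisfies $BY=Y\Delta$ with $\Delta$ bidiagonal. Treat the $2j-1$ entries of $\Delta$ as variables, and apply Cramer's rule to the operator $Y\mapsto BY-Y\Delta$, which has order $mj$. By (1), at most $gj$ further variables specify $Y$ within its kernel.

(3) Let $U$ be the column space. Given fewer than $\ell^4$ coordinates, let $U'\subseteq U$ consist of the vectors vanishing on them. The omitted columns of $Y^\top$ are exactly the coordinates in the support of $U'$.

The conditions $x,Bx,\dots,B^{\ell-1}x\in U'$ have codimension below $\ell^5$ in $U$, so some $x\ne0$ satisfies them. Let $Z_j$ be the union of the supports of $x,\dots,B^jx$. Since $\mathbb F$ is infinite, some combination of these vectors has support exactly $Z_j$. By (G1), $|Z_{j+1}|>2|Z_j|$ as long as $|Z_j|\le\delta m$. As $2^{\ell-1}\ge n$, we conclude that $|Z_{\ell-1}|>\delta m$. ∎

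### B.2 The Off-Diagonal Block

Let $V_1,V_2$ be disjoint vertex sets of sizes $n_1,n_2\ge\alpha n$. Write $B_i=A_{ii}$ and $X=A_{12}$. These three blocks are independent.

**Lemma 10.** *Condition on good blocks $B_1,B_2$. With probability at least $1-n^{-10}$, the following hold over every $\mathbb F$.*

1. *If $U$ is $B_1$-invariant and $W$ is $B_2$-invariant, both of dimension at least $k$, then $U^\top XW\ne0$.*
2. *If $u$ is an eigenvector of $B_1$ or $u=\mathbf 1$, then $X^\top u$ lies in no $B_2$-invariant subspace of dimension below $k$.*

*Moreover, fix $y\in\{0,\dots,n\}^{V_2}$ such that the vectors $B_2^jy$ span a space $W_0$ of dimension at least $k$ in characteristic zero. With probability at least $1-n^{-10}$:*

3. *No eigenvector $u$ of $B_1$ over $\overline{\mathbb Q}$ satisfies $u^\top XW_0=0$.*

*Proof.* We apply Lemma 6 with $\xi=X$ and parametrize invariant subspaces by Lemma 9(2). Since $pn_1n_2\ge n$, every polylogarithmic $r$ is admissible.

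(1) By triangularization, we may pass to invariant subspaces of dimension exactly $k$, with bases $Y_1,Y_2$. The system $Y_1^\top XY_2=0$ has matrix $Y_1^\top\otimes Y_2^\top$. By Lemmas 9(3) and 7, this matrix is $(\ell^8/2,\delta^2/8)$-robust. There are $n^{O(\ell^6)}$ systems, each in $O(\ell^6)$ variables. The failure probability is at most $2^{O(\ell^7)-\ell^8/2}$.

(2) The system is $X^\top u=Yz$, where $Y$ is a possibly empty basis of the small subspace and $z$ consists of fewer than $k$ further variables. Its matrix is the direct sum of $n_2$ copies of $u^\top$. Fewer than $\ell^8$ columns meet fewer than half of the copies, so the matrix is $(\ell^8,\delta/2)$-robust. The failure probability is at most $2^{O(\ell^7)-\ell^8}$.

(3) The space $W_0$ is the column space of the fixed tame matrix $Y=(y,B_2y,\dots,B_2^{n_2-1}y)$. The vector $u$ requires $O(\ell)$ variables and a list of size $n^{O(\ell)}$. The row $u^\top$ is $(1,\delta)$-robust, so $u^\top\otimes Y^\top$ is $(\ell^4/2,\delta^2/8)$-robust. The failure probability is at most $2^{O(\ell^2)-\ell^4/2}$. ∎

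*Proof of Theorem 2(1).* Assume that both blocks are good and that Lemma 10(1) and (2) hold for both orders of the groups. This fails with probability at most $4n^{-10}$.

Suppose $0\ne U\ne\mathbb F^n$ is invariant under $A,P_1,P_2$. The generators are symmetric, so $U^\perp$ is invariant too. We can write $U=U_1\oplus U_2$, where $U_i\subseteq\mathbb F^{V_i}$ and $U_i^\perp$ are $B_i$-invariant, and
$$U_1^\top XU_2^\perp=0,\qquad (U_1^\perp)^\top XU_2=0 .$$
By Lemma 10(1), in each of these equations one of the two subspaces has dimension below $k$. Also $\dim U_i+\dim U_i^\perp=n_i\ge2k$. Hence either both $U_i$ or both $U_i^\perp$ have dimension below $k$. Replacing $U$ by $U^\perp$ if needed, assume the former.

One of the $U_i$ is nonzero, say $U_1$. It contains an eigenvector $u$ of $B_1$, and $X^\top u\in U_2$. This contradicts Lemma 10(2).

Burnside's theorem states that, over an algebraically closed field, a unital matrix algebra with no nontrivial invariant subspace is the full matrix algebra. So the ring $\mathcal O$ generated by $A,P_1,P_2$ reduces to the full matrix ring modulo every prime. The finitely generated abelian group $M_n(\mathbb Z)/\mathcal O$ is then divisible by every prime, and hence is zero. ∎

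*Proof of Lemma 3 in case (a).* Let $\Lambda=\{b,c\}$, and condition on the three diagonal blocks being good. Let $W_0$ be the span of the vectors $A_{bb}^jA_{bc}\mathbf 1$ over $\overline{\mathbb Q}$. By Lemma 10(2), $\dim W_0\ge k$ except with probability $n^{-10}$. The space $W_0$ is independent of $A_{ab}$.

If the spaces $A_{aa}^iA_{ab}W_0$ did not span, their common orthogonal complement would contain an eigenvector $u$ of $A_{aa}$ with $u^\top A_{ab}W_0=0$. Lemma 10(3) excludes this. By the Cayley–Hamilton theorem, exponents $i<|V_a|$ and $j<|V_b|$ suffice. The spanning vectors are those of the run words $a^{i+1}b^{j+1}c$, which have length at most $n$. ∎

### B.3 The Walk Length

It suffices to span modulo 2. Call $U\subseteq\mathbb F_2^n$ *graded* if $U=U_1\oplus U_2$ with $U_i\subseteq\mathbb F_2^{V_i}$. Put $\kappa=\alpha^2/20$.

**Lemma 11.** *Condition on good blocks $B_1,B_2$. With probability at least $1-n^{-10}$, all graded subspaces $U\subseteq U'$ with $AU\subseteq U'$ and $1\le\dim U\le n/2$ satisfy $\dim U'>(1+\kappa p)\dim U$.*

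*Proof.* First consider one good $m\times m$ block $B$. We claim that at most $2^{(g+3)d}4^{mb}$ pairs $U\subseteq U'$ satisfy $BU\subseteq U'$, $\dim U=d$ and $\dim U'/U=b$.

We use the chain construction behind Kronecker's normal form. Put $U^0=U'$, $U^1=U$ and $U^{j+1}=\{x\in U^j:Bx\in U^j\}$ for $j\ge1$. This sequence stabilizes at an invariant subspace $U^\infty$, and $B$ induces injections $U^j/U^{j+1}\to U^{j-1}/U^j$. Choose a basis of the deepest nonzero quotient, apply $B$, extend the image to a basis of the next quotient, and continue.

The result is $b$ chains $x,Bx,\dots,B^tx$ that span $U'$ together with $U^\infty$. Omitting the last vector of each chain gives $U$. The chains can be chosen in at most $(2^m(m+1))^b\le4^{mb}$ ways. There are at most $4^j$ rational canonical forms of order $j$ over $\mathbb F_2$. By Lemma 9(1), there are thus at most $\sum_{j\le d}4^j2^{gj}\le2^{(g+3)d}$ choices of $U^\infty$. This proves the claim.

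Now fix $d=\dim U$ and consider graded pairs with $\dim U'/U\le\kappa pd$. Applying the claim to both blocks, at most
$$(d+1)^3\,2^{(g+3)d}\,4^{\kappa pdn}\le e^{0.12\,\alpha^2pdn}$$
such pairs are compatible with $B_1$ and $B_2$.

Fix one. Exchanging the groups if needed, assume $\dim U_1/n_1\ge d/n\ge\dim U_2/n_2$. Then $\dim U_1\ge\alpha d$, and $U_2'$ has codimension at least $n_2/2-\kappa pd\ge\alpha n/4$.

The condition $X^\top U_1\subseteq U_2'$ reads $Y_1^\top XY_2=0$, where $Y_1$ and $Y_2$ are bases of $U_1$ and $U_2'^\perp$. Choose row sets $I,J$ on which these bases are invertible. The remaining entries of $X$ then determine $X_{I,J}$, so the condition has probability at most
$$(1-p)^{|I||J|}\le e^{-\alpha^2pdn/4}.$$
A union bound over the pairs and over $d\ge1$ proves the lemma. ∎

*Proof of Theorem 2(2).* Let $K_t$ be the span modulo 2 of the walk vectors of words of length at most $t$ in the two group labels. It is graded and nonzero, and $AK_t\subseteq K_{t+1}$. By Lemma 11, its dimension grows by a factor $1+\kappa p$ at each step until it exceeds $n/2$.

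By symmetry, $AK_{t+1}^\perp\subseteq K_t^\perp$. From then on, Lemma 11 applies to $K_{t+1}^\perp\subseteq K_t^\perp$, so the codimension shrinks by the same factor until it is zero. Both phases take $O(\log n/p)$ steps. The two parts of Theorem 2 together fail with probability at most $5n^{-10}\le n^{-9}$. ∎
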